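# The Price of the Reduction Property in Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic max-ordering has the reduction property and minimizes the worst objective. We ask how much the reduction property costs when solutions are judged by another symmetric, monotone and homogeneous function, such as the sum of the $k$ worst objectives. We consider arbitrary selection rules, defined on all finite problems with any number of criteria. For each such rule with the reduction property there is a single power mean whose worst-case ratio is at least as good for all these functions simultaneously. We then prove that every symmetric norm on $\mathbb{R}^Q$ is, up to scaling, within a factor $Q^{1/4}$ of an explicitly given $\ell_p$ norm. The price of the reduction property for a symmetric norm is therefore at most $Q^{1/4}$, and this value is attained whenever $Q$ is a square.

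**Keywords:** Multiple Criteria, Reduction Property, Lexicographic Max-Ordering, Ordered Weighted Average, Power Mean, Symmetric Norm

**AMS subject classification:** 90C29, 90B50, 26E60, 46B07

## 1 Introduction

A multicriteria combinatorial optimization problem has a finite feasible set $\mathcal F$ and objective functions $f_1,\dots,f_Q$ to be minimized. We take their values in $\mathbb N=\{1,2,\dots\}$. For a vector $x$ we denote by $\Theta(x)$ its nonincreasing rearrangement. A solution $F$ is a lexicographic max-ordering (Lex-MO) solution if $\Theta(f(F))$ is lexicographically minimal. Ehrgott [3] argues for these solutions on the basis of two properties.

**Reduction** Suppose some objectives are fixed at the values they take in an optimal solution. Optimizing the remaining objectives then yields exactly those optimal solutions of the original problem which take the fixed values.

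**Regularity** Every optimal solution minimizes the worst objective $\Theta_1(f(F))$.

The first property is a requirement of consistency, while the second expresses a particular way of judging solutions. A decision maker might just as well judge by the two worst objectives, by the worst tenth of them, or by any ordered weighted average $\sum_q w_q\Theta_q$ in the sense of [11]. Exact minimization of such a function is usually incompatible with reduction. So we ask: *how close to the optimum can one stay while keeping the reduction property, and which solution concept comes closest?* We call the best possible worst-case ratio the price of reduction.

Theorem 1 determines this price for every symmetric, monotone and homogeneous function, among rules defined for all numbers of criteria. It is the distance from the function to the nearest power mean, with Lex-MO corresponding to the exponent $\infty$. Theorem 2 shows that for symmetric norms this distance is at most $Q^{1/4}$. Symmetric norms include all ordered weighted averages with nonnegative nonincreasing weights. The closest earlier work is of three kinds.

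**Exact characterizations** It is classical that separability and homogeneity lead to power means and $\ell_p$ norms, see [6, Theorem 84] and [2]. Lensberg [8] derives additive objectives from consistency, continuity and Pareto optimality in convex bargaining. Segal and Sobel [9] treat preferences that are only partially separable. These results describe exact compatibility with the axioms. We bound the unavoidable loss, for rules that need not be continuous, symmetric, scale invariant, or derived from an order.

**Approximation** Iancu, Petrik and Subramanian [7] study an analogous question, the approximation of risk measures by time-consistent ones. Baak, Goerigk, Kasperski and Zieliński [1, Proposition 6] show that an ordered weighted average with nonincreasing weights $w$ is within a factor $Q^{1/p}\|w\|_{p'}/\|w\|_p$ of the $\ell_p$ norm, where $1/p+1/p'=1$. This factor is $\sqrt Q$ for $p=2$, and for the sum of the $\sqrt Q$ worst objectives it is $\sqrt Q$ for every $p$. Theorem 2 lowers the worst case to the sharp value $Q^{1/4}$ and covers all symmetric norms.

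**Positivity of polynomials** The proof of Theorem 1 encodes vectors as polynomials. This idea, and its link to power means, is known from catalytic majorization [10] and from the theory of preordered semirings [5]. Our Proposition 2 is an elementary one-variable relative of the positivity theorem in [4].

Section 2 contains the definitions. In Section 3 we characterize the price of reduction, and in Section 4 we find its largest value for symmetric norms. Section 5 draws conclusions for decision makers.

## 2 Selection Rules and Power Means

We identify a problem with its set of objective vectors. Thus a *problem* is a nonempty finite set $Y\subseteq\mathbb N^I$, where $I\subseteq \mathbb N$ is a nonempty finite set of criteria. Every such set occurs as $f(\mathcal F)$, for instance when the feasible solutions are single elements of the ground set. For $y\in Y$ and $\emptyset\neq J\subseteq I$ the *reduced problem* is
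$$Y^{y,J}=\{x_J \mid x\in Y,\ x_q=y_q\ \ \forall q\in I\setminus J\}\subseteq\mathbb N^J .$$

**Definition 1** *A* **selection rule** *$S$ assigns a nonempty set $S(Y)\subseteq Y$ to every problem $Y$. It has the* **reduction property** *if*
$$S(Y^{y,J})=S(Y)^{y,J}$$
*for all $Y$, all $y\in S(Y)$ and all $J$. It has the* **weak reduction property** *if $y_J\in S(Y^{y,J})$ for all such $Y$, $y$ and $J$.*

A solution concept in the sense of [3] selects those $y$ for which an image $\theta(y)$ is minimal in a partial order, so it is a special selection rule. Note that a rule may treat different criteria differently, for example by weighting them.

**Definition 2** *An* **aggregate** *of $Q$ criteria is a function $g:\mathbb R^Q_{>0}\to\mathbb R_{>0}$ which is invariant under permutations, nondecreasing in each variable, and satisfies $g(tx)=tg(x)$ for $t>0$. The* **ratio** *of a rule $S$ for $g$ is*
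$$R(S,g)=\sup\Big\{\frac{g(y)}{g(x)}\ \Big|\ Y \text{ has } Q \text{ criteria},\ y\in S(Y),\ x\in Y\Big\}.$$
*The* **price of reduction** *$\rho(g)$ is the infimum of $R(S,g)$ over all rules $S$ with the reduction property.*

Every aggregate satisfies
$$x\le x'\le tx\quad\Longrightarrow\quad g(x)\le g(x')\le t\,g(x), \tag{1}$$
and is therefore continuous. Regularity means that $R(S,\max)=1$ for every $Q$. Our main example is the *$k$-centrum* $c_k=\Theta_1+\dots+\Theta_k$.

**Example 1** *Consider the two problems in Table 1.*

| Problem | $y$ | $c_2(y)$ |
|---|---|---|
| $Y_1$ | (10,1,1,1) | 11 |
| | (7,7,1,1) | 14 |
| $Y_2$ | (10,1,7,7) | 17 |
| | (7,7,7,7) | 14 |

Table 1: Two Problems with a Common Reduced Problem

*Fixing the last two objectives turns both into $\{(10,1),(7,7)\}$. A rule with the reduction property must therefore make corresponding choices in $Y_1$ and $Y_2$, and it cannot minimize $c_2$ in both.*

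For real $p\ne0$ the *power mean* is $M_p(x)=(\frac1Q\sum_q x_q^p)^{1/p}$. Furthermore $M_0$ is the geometric mean, $M_\infty=\max$ and $M_{-\infty}=\min$. Each $M_p$ is an aggregate, and $M_p(x)$ is continuous and nondecreasing in $p\in[-\infty,\infty]$.

**Definition 3** *For real $p$ the rule $S_p$ selects all minimizers of $M_p$. The rule $S_\infty$ is Lex-MO, and $S_{-\infty}$ lexicographically minimizes the nondecreasing rearrangement. The* **distance** *from an aggregate $g$ to $M_p$ is*
$$d(g,p)=\sup_{x>0}\frac{g(x)}{M_p(x)}\cdot\sup_{x>0}\frac{M_p(x)}{g(x)}\in[1,\infty].$$

**Proposition 1** *For every $p\in[-\infty,\infty]$ the rule $S_p$ has the reduction property, and $R(S_p,g)=d(g,p)$ for every aggregate $g$.*

**Proof:**
For real $p$ the rule compares the sums $\sum_q x_q^p/p$, or $\sum_q\ln x_q$ if $p=0$. The rules $S_\infty$ and $S_{-\infty}$ compare two vectors at the largest, respectively smallest, value whose multiplicities in them differ. In each case we minimize a total preorder which is unaffected by deleting coordinates on which two vectors agree. This gives the reduction property.

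The rule $S_p$ selects only minimizers of $M_p$, so $R(S_p,g)\le d(g,p)$. Conversely let $0<C<d(g,p)$. By homogeneity there are $x,y$ with $M_p(x)=M_p(y)$ and $g(y)>Cg(x)$. Enlarging $x$ slightly we obtain
$$M_p(x)>M_p(y),\qquad g(y)>Cg(x). \tag{2}$$
By continuity we may take $x$ and $y$ rational, and after scaling integral. Then $S_p$ selects $y$ from $\{x,y\}$, so $R(S_p,g)>C$.

□

## 3 Characterization of the Price of Reduction

We will show that a rule which outperforms every $S_p$ on some aggregate has nothing left to select in a suitable problem. This problem is built from a polynomial identity. We use Pólya's theorem [6, Theorem 56] in its one-variable form: if a real polynomial $P$ is positive on $[0,\infty)$, then $(1+z)^NP(z)$ has positive coefficients for all large $N$.

**Proposition 2** *Let $h_1,\dots,h_s\in\mathbb Z[z,z^{-1}]$ satisfy $\max_i h_i(z)>0$ for all $z>0$. Then there are $a_1,\dots,a_s\in\mathbb Z[z,z^{-1}]$ with nonnegative coefficients such that $\sum_i a_ih_i$ is nonzero and has nonnegative coefficients.*

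**Proof:**
Discard those $h_i$ which are zero. After multiplying by powers of $z$ and of $1+z$, we may assume that all $h_i$ are polynomials of the same degree $D$ with nonzero constant terms. The functions $H_i=h_i/(1+z)^D$ are continuous on $[0,\infty]$ and nonzero at both ends. Some $H_i$ is positive along a sequence tending to $0$, and hence at $0$. The same argument applies at $\infty$. By compactness, $\max_iH_i\ge\varepsilon$ on $[0,\infty]$ for some $\varepsilon>0$.

Let $c$ be an integer exceeding the absolute values of all coefficients of the $h_i$. Then the polynomials $c(1+z)^D\pm h_i$ have positive coefficients, so $|H_i|<c$. Put $b_i=(c(1+z)^D+h_i)^n$. For $z\ge0$ we have
$$\frac{\sum_i b_ih_i}{(1+z)^{D(n+1)}}=\sum_i(c+H_i)^nH_i\ \ge\ \varepsilon(c+\varepsilon)^n-sc^{n+1},$$
which is positive for large $n$. By Pólya's theorem we can take $a_i=(1+z)^Nb_i$.

□

**Theorem 1** *Let $S$ be a selection rule, defined for all numbers of criteria, with the weak reduction property. Then there is a $p\in[-\infty,\infty]$ such that*
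$$R(S,g)\ \ge\ R(S_p,g)$$
*for every $Q$ and every aggregate $g$ of $Q$ criteria. Consequently*
$$\rho(g)=\min_{p\in[-\infty,\infty]}d(g,p).$$

**Proof:**
Suppose that for each $p$ there is an aggregate $g$ with $R(S,g)<d(g,p)$. As in (2) we find positive vectors $x,y$ and a number $\gamma>1$ with
$$M_p(x)>\gamma M_p(y),\qquad g(y)>\gamma R(S,g)\,g(x).$$
The first inequality remains true in a neighbourhood of $p$, and finitely many of these neighbourhoods cover $[-\infty,\infty]$. Choose a rational $r>1$ smaller than the corresponding numbers $\gamma$, and round all entries of the corresponding vectors up to integer powers of $r$. By (1) we obtain triples $(g_i,x^i,y^i)$, $i=1,\dots,s$, such that
$$g_i(y^i)>R(S,g_i)\,g_i(x^i)\quad\text{for all } i, \tag{3}$$
and such that for every $p$ some $i$ satisfies $M_p(x^i)>M_p(y^i)$.

For a vector $x$ whose entries are powers of $r$ we write $[x]=\sum_q z^{\log_r x_q}$. Since $x^i$ and $y^i$ have the same length,
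$$h_i=\frac{[x^i]-[y^i]}{z-1}$$
belongs to $\mathbb Z[z,z^{-1}]$. We have
$$h_i(r^p)=\frac{\sum_q (x^i_q)^p-\sum_q(y^i_q)^p}{r^p-1}\quad(p\neq0),\qquad h_i(1)=\sum_q\log_r x^i_q-\sum_q\log_r y^i_q .$$
Thus $h_i(r^p)$ has the sign of $M_p(x^i)-M_p(y^i)$ for every real $p$, and Proposition 2 applies. Let $P=\sum_i a_ih_i$ be the Laurent polynomial it provides.

For every monomial $z^j$ of every $a_i$, counted as often as its coefficient indicates, take a copy of the pair $(r^jx^i,r^jy^i)$. Concatenating these pairs gives two vectors $\bar x,\bar y$, divided into blocks $J_1,\dots,J_n$ with $n\geq 1$. They satisfy
$$[\bar x]-[\bar y]=(z-1)P .$$
In $(z-1)P$ the coefficients of all powers higher than $z^j$ add up to the coefficient of $z^j$ in $P$, which is nonnegative. So $\bar x$ has at least as many entries above any threshold as $\bar y$, that is, $\Theta(\bar y)\le\Theta(\bar x)$ componentwise. Hence some rearrangement $u$ of $\bar y$ satisfies $u\le\bar x$. We multiply $\bar x,\bar y,u$ by a common denominator, so that they become integral.

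For $l=0,\dots,n$ let $v^l$ agree with $u$ on $J_1,\dots,J_l$ and with $\bar y$ on the other blocks. Let $Y$ consist of all rearrangements of $v^0,\dots,v^n$, and let $y\in S(Y)$. Because $v^n$ is a rearrangement of $v^0$, we can write $y=\pi(v^{l-1})$ for some permutation $\pi$ and some $l\in\{1,\dots,n\}$. The vector $x=\pi(v^l)$ also belongs to $Y$, and it agrees with $y$ outside $J=\pi(J_l)$. Therefore $x_J$ is feasible for $Y^{y,J}$, while $y_J$ is selected in this problem by weak reduction.

Suppose that the block $J_l$ comes from the $i$-th triple. Then (3) and the properties of an aggregate give
$$g_i(y_J)=g_i(\bar y_{J_l})>R(S,g_i)\,g_i(\bar x_{J_l})\ge R(S,g_i)\,g_i(u_{J_l})=R(S,g_i)\,g_i(x_J).$$
This contradicts the definition of $R(S,g_i)$ and proves the first assertion.

Together with Proposition 1 it follows that $\rho(g)=\inf_p d(g,p)$. The infimum is attained, because $d(g,\cdot)$ is a supremum of continuous functions on a compact interval.

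□

No exponent can be omitted from Theorem 1, since for $Q\ge2$ only $S_p$ among the power mean rules has ratio one for $M_p$. The theorem also shows that little is to be gained over Lex-MO by relaxing regularity: a factor $Q^{o(1)}$ does not improve the ratio for any aggregate.

**Corollary 1** *Let $S$ have the weak reduction property, and let $C_Q$ be its ratio for the maximum of $Q$ criteria. If $\liminf_{Q\to\infty}\ln C_Q/\ln Q=0$, then for every aggregate the ratio of $S$ is at least that of Lex-MO.*

**Proof:**
Let $p$ be as in Theorem 1. If $p<\infty$, comparing $(1,\dots,1)$ with vectors near $(1,0,\dots,0)$ gives $C_Q\ge d(\max,p)\ge Q^{1/\max\{p,1\}}$ for all $Q$. Hence $p=\infty$.

□

## 4 The Price for Symmetric Norms

From now on $Q\ge2$. A norm on $\mathbb R^Q$ is *symmetric* if it is invariant under permutations and sign changes. Its restriction to positive vectors is an aggregate. For such a norm and $p\ge1$, we may replace $M_p$ by $\|\cdot\|_p$ in Definition 3 and take the suprema over all nonzero vectors. We write $\mathbf 1_j$ for the vector with $j$ ones followed by zeros. We first compute the price of the $k$-centrum.

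**Proposition 3** *For $1\le k\le Q$ we have*
$$\rho(c_k)=k^{1-\ln k/\ln Q}.$$
*It is attained by the rule $S_p$ with $Q^{1/p}=k$.*

**Proof:**
For $p\ge1$, comparing $\mathbf 1_k$ with $\mathbf 1_1$ and with $\mathbf 1_Q$ gives
$$d(c_k,p)\ge\max\{k^{1-1/p},(Q/k)^{1/p}\}.$$
The two terms are monotone in opposite directions. They coincide when $Q^{1/p}=k$, and then they equal the stated value. For $p<1$ the second comparison, made with nearby positive vectors, and $M_p\le M_1$ give $d(c_k,p)\ge Q/k$. This is no smaller than the stated value.

Now let $Q^{1/p}=k$, $x\ge0$ and $h=\Theta_k(x)$. By the triangle inequality and Hölder's inequality,
$$\|x\|_p\le\|h\mathbf 1_Q\|_p+\sum_q(x_q-h)_+=c_k(x)\le k^{1-1/p}\|x\|_p .$$
So $d(c_k,p)\le k^{1-1/p}$, and Theorem 1 completes the proof.

□

For fixed $k$ the price tends to $k$ as $Q\to\infty$, and $k$ is the ratio of Lex-MO. So Lex-MO gives the best guarantee for the $k$ worst objectives that is independent of $Q$. For $Q=k^2$ the price is $Q^{1/4}$. To see that no symmetric norm is more expensive we need the following inequality, in which $k$ need not be an integer. Integrals without limits are taken over $(0,Q]$.

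**Proposition 4** *Let $0<\kappa\le1$, $m>1$, $k=m^\kappa$, $Q=km$ and $p=1+1/\kappa$. Let $w:(0,Q]\to[0,1]$ be nonincreasing, with $\int w\le k$ and $B:=\int w^{1+\kappa}\ge1$. Put $W(t)=\int_0^tw$ and $T=Q^{p/4}/B^{1/\kappa}$. Then*
$$W(t)\ \ge\ \min\{t/T,\ (t/T)^{1/p},\ (m/T)^\kappa\}\qquad\forall t\in(0,Q]. \tag{4}$$

**Proof:**
Put $\lambda=m/k=m^{1-\kappa}$ and $K=\lambda^{(1-\kappa)/(4\kappa)}\ge1$. Then $Km=m^{(1+\kappa)^2/(4\kappa)}=Q^{p/4}$, so that $T=Km/B^{1/\kappa}$.

Since $w$ is nonincreasing, $W$ is concave, and $\int w\varphi\le W(\tau)$ whenever $0\le\varphi\le1$ and $\int\varphi\le\tau\le Q$. By Jensen's inequality $\int w^\kappa\le Q(k/Q)^\kappa=m$. Taking $\varphi=w^\kappa$ we get
$$W(m)\ge B. \tag{5}$$
Taking $\varphi=w$ we get $\int w^2\le W(k)$. Hölder's inequality gives $B\le(\int w)^{1-\kappa}(\int w^2)^\kappa\le k^{1-\kappa}W(k)^\kappa$, that is,
$$W(k)\ge \frac km B^{1/\kappa}. \tag{6}$$

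The main step is to show that
$$t\le m\ \text{ and }\ W(t)\ge1\quad\Longrightarrow\quad W(t)\ge(t/T)^{1/p}. \tag{7}$$
Fix such a $t$ and put
$$\xi=\frac{tB^{1/\kappa}}{m\,W(t)^p}.$$
We have to prove $\xi\le K$. If $t\le k$, then $W(t)/t\ge W(k)/k$, and (6) gives $\xi\le W(t)^{1-p}\le1$. So let $k<t\le m$, which implies $\kappa<1$. We distinguish two cases.

*Case 1: $\lambda\le1/\kappa$.* Write $t=(1-s)k+sm$, $r=m/t$ and $\omega=sr$. Then $1-\omega=(1-s)k/t$, so $0<\omega\le1$ and $r=\omega+(1-\omega)\lambda$. From (6), (5) and $W(t)\ge1$ we obtain
$$W(k)\ge\xi\,\frac kt\,W(t),\qquad W(m)\ge(\xi r)^\kappa\,W(t).$$
We insert these bounds into $W(t)\ge(1-s)W(k)+sW(m)$ and apply the inequality between the arithmetic and geometric means:
$$1\ \ge\ (1-\omega)\xi+\omega\,\xi^\kappa r^{\kappa-1}\ \ge\ \xi^{1-\omega+\omega\kappa}\,r^{-\omega(1-\kappa)} .$$
As $\ln r\le r-1=(1-\omega)(\lambda-1)$, it follows that
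$$\ln\xi\le(1-\kappa)(\lambda-1)\,\frac{\omega(1-\omega)}{1-\omega+\omega\kappa}\le\frac{(1-\kappa)(\lambda-1)}{(1+\sqrt\kappa)^2}.$$
The last step is trivial for $\omega=1$, and otherwise follows from $\frac1\omega+\frac\kappa{1-\omega}\ge(1+\sqrt\kappa)^2$. Next we apply the inequality $\ln z\ge2(z-1)/(z+1)$, valid for $z\geq 1$, to $z=\sqrt\lambda$. With $\lambda\le1/\kappa$ it yields
$$\lambda-1\le\frac{(1+\sqrt\lambda)^2}{4}\ln\lambda\le\frac{(1+\sqrt\kappa)^2}{4\kappa}\ln\lambda .$$
Hence $\ln\xi\le\frac{1-\kappa}{4\kappa}\ln\lambda=\ln K$.

*Case 2: $\lambda>1/\kappa$.* Let $h=\max\{w(t),1/m\}$. We claim that
$$B\le W(t)-ht+(hm)^\kappa. \tag{8}$$
If $w(t)<1/m$, this follows from $B\le W(m)\le W(t)+(m-t)/m$. Otherwise $h=w(t)$. For $h\le z\le1$ we have $z^{1+\kappa}-h^\kappa z=z^\kappa(z-z^{1-\kappa}h^\kappa)\le z-h$. Thus $w^{1+\kappa}\le h^\kappa w+(w-h)_+$ everywhere, and integration gives (8), because $\int w\le m^\kappa$.

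Let $v=ht/W(t)$. Since $t\,w(t)\le W(t)$ and $t/m\le1\le W(t)$, we have $0<v\le1$. Using $hm\ge1$ and $W(t)\ge1$ in (8), we find
$$B\le(2-v)\,W(t)\,(hm)^\kappa=v^\kappa(2-v)\,W(t)^{1+\kappa}(m/t)^\kappa .$$
This says that $\xi^\kappa\le v^\kappa(2-v)$. Put $\delta=(1-\kappa)/(1+\kappa)$, so that $\kappa=(1-\delta)/(1+\delta)$. The function $v^\kappa(2-v)$ is largest at $v=1-\delta$. Therefore
$$
\begin{aligned}
(1-\delta)\ln\xi&\le(1-\delta)\ln(1-\delta)+(1+\delta)\ln(1+\delta)\\
&=\sum_{n\ge1}\frac{\delta^{2n}}{n(2n-1)}\ \le\ \sum_{n\ge1}\frac{\delta^{2n}}{2n-1}\ =\ \frac\delta2\ln\frac1\kappa .
\end{aligned}
$$
Since $\frac{\delta}{2(1-\delta)}=\frac{1-\kappa}{4\kappa}$ and $1/\kappa<\lambda$, we again have $\ln\xi\le\ln K$. This proves (7).

Two ranges of $t$ remain. If $t\ge m$, then $W(t)\ge B\ge(m/T)^\kappa$ by (5). If $t<m$ and $W(t)<1$, then $W(m)\ge B\ge1$ shows that $W(t_0)=1$ for some $t_0\in(t,m]$. By (7) we have $t_0\le T$, and concavity gives $W(t)\ge t/t_0\ge t/T$. Hence (4) holds for all $t$.

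□

We can now prove the second main result. The exponent in it is found from just two values of the norm.

**Theorem 2** *Let $g$ be a symmetric norm on $\mathbb R^Q$, $Q\ge2$, and define $p\in[1,\infty]$ by*
$$Q^{1/p}=\frac{g(1,1,\dots,1)}{g(1,0,\dots,0)}.$$
*Then*
$$\rho(g)\le d(g,p)\le Q^{1/4}.$$
*If $Q=k^2$ for an integer $k$, then equality holds throughout for the $k$-centrum.*

**Proof:**
The first inequality follows from Proposition 1, and the last statement from Proposition 3. It remains to bound $d(g,p)$.

Normalize $g(\mathbf 1_1)=1$, so that $\|x\|_\infty\le g(x)\le\|x\|_1$. Put $k=g(\mathbf 1_Q)$ and $m=Q/k$. Averaging over permutations shows that $g(x)\ge\|x\|_1/m$, with equality at $\mathbf 1_Q$. So the dual norm $g^*$, which is symmetric as well, satisfies $g^*(\mathbf 1_1)=1$ and $g^*(\mathbf 1_Q)=m=Q^{1/p'}$. By duality,
$$d(g,p)=\max_{g^*(w)\le1}\|w\|_{p'}\cdot\max_{g(y)\le1}\|y\|_p=d(g^*,p'). \tag{9}$$
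We may therefore assume that $k\le m$. If $k=1$, then $g=\|\cdot\|_\infty$ and $d(g,p)=1$. Otherwise $2\le p<\infty$, and $\kappa=1/(p-1)$ satisfies $0<\kappa\le1$, $k=m^\kappa$ and $p'=1+\kappa$.

Choose nonnegative and nonincreasing maximizers $w,y$ in (9). We regard them as step functions with the values $w_q$ and $y_q$ on $(q-1,q]$. Then
$$0\le w,y\le1,\qquad\int w\le k,\qquad\int y\le m,\qquad\int wy\le1 .$$
Put $A=\int y^p$ and $B=\int w^{1+\kappa}$. Both are at least one, because $\mathbf 1_1$ is admissible in both maxima. Let $W$ and $T$ be as in Proposition 4. Since $d(g,p)^p=AB^{1/\kappa}$, we have to show that $A\le T$.

Let $V(t)=A^{-1}\int_0^ty^{p-1}$. Then
$$V(t)\le\min\{t/A,\ (t/A)^{1/p},\ (m/A)^\kappa\}.$$
The first bound holds because $y\le1$. The second is Hölder's inequality on $(0,t]$. The third is Hölder's inequality applied to $y^{p-1}=y^\kappa(y^p)^{1-\kappa}$.

If $A>T$, comparison with (4) gives $V(t)<W(t)$ for all $t\in(0,Q]$. Setting $y_{Q+1}=0$ and summing by parts, we would get
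$$1=\sum_{q=1}^Q(y_q-y_{q+1})V(q)<\sum_{q=1}^Q(y_q-y_{q+1})W(q)=\int wy\le1 .$$
This contradiction proves $A\le T$.

□

For arbitrary $Q$, Proposition 3 with $k=\lfloor\sqrt Q\rfloor$ shows that the largest price of a symmetric norm is $(1-o(1))Q^{1/4}$.

The lower bound of Theorem 1 uses problems with more than $Q$ criteria. For solution concepts in the sense of [3], the extremal value $Q^{1/4}$ is already forced without them.

**Proposition 5** *Let $Q=k^2$ with an integer $k\ge2$. Let $S$ select the minimal elements with respect to a strict partial order on each $\mathbb N^I$. If $S$ has the reduction property for problems with $Q$ criteria, then $R(S,c_k)\ge Q^{1/4}$.*

**Proof:**
Suppose that $C=R(S,c_k)<\sqrt k$. Choose positive integers $a,b$ with $a>Cb$ and $kb>C(a+k)$. Let $u=(a,1,\dots,1)$ and $v=(b,\dots,b)$ have length $k$, and divide the $Q$ criteria into $k$ blocks of size $k$.

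Place $u$, respectively $v$, in one block and fill all other blocks with ones. Of these two vectors only the first is selected, because $kb>C(a+k-1)$. By reduction, only $u$ is selected from $\{u,v\}$ on this block.

Now let $y^l$ equal $u$ on the first $l$ blocks and $v$ on the others. Again by reduction, $y^{l-1}$ is not selected from $\{y^{l-1},y^l\}$. Thus $y^k\prec\dots\prec y^1\prec y^0$. But $c_k(y^k)=ka>Ckb=Cc_k(y^0)$ forces $y^0\prec y^k$, a contradiction.

□

**Example 2** *Table 2 compares the price of several aggregates with the ratio of Lex-MO.*

| Aggregate | Price | Attained by | Ratio of Lex-MO |
|---|---|---|---|
| $\max$ | $1$ | Lex-MO | $1$ |
| sum | $1$ | $S_1$ | $Q$ |
| $c_k$, $1<k<Q$ | $k^{1-\ln k/\ln Q}$ | $S_{\ln Q/\ln k}$ | $k$ |
| $c_k$, $Q=k^2$ | $Q^{1/4}$ | $S_2$ | $\sqrt Q$ |
| $\Theta_l$, $1<l<Q$ | $\infty$ | – | $\infty$ |

Table 2: Aggregates and Their Prices

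*The first four rows follow from Propositions 1 and 3. For the last row, note that $\Theta_l(t,1,\dots,1)=1$ for all $t>0$. On the other hand, $M_p(t,1,\dots,1)$ tends to infinity as $t\to\infty$ if $p\ge0$, and to zero as $t\to0$ if $p<0$. So $d(\Theta_l,p)=\infty$ for every $p$, and Theorem 1 applies. In particular, no selection rule with the reduction property has a finite ratio for the median of three objectives.*

## 5 Conclusions

We have determined what the reduction property costs when the worst objective is replaced by another symmetric, monotone and homogeneous aggregate. In terms of worst-case ratios the rules $S_p$ cannot be improved upon, and Lex-MO is one end of this family. Our results concern the quality of the selected solutions. They make no claim about the effort needed to compute them.

Consider a decision maker who wants one rule with the reduction property for all finite problems, and who judges solutions with $Q$ criteria by a symmetric norm. Such a decision maker can minimize the $\ell_p$ norm given in Theorem 2, using Lex-MO if $p=\infty$. Then

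- every selected solution is Pareto optimal and remains optimal when some of its objective values are fixed,
- its value in the given norm is at most $Q^{1/4}$ times the optimum, and
- if $Q$ is a square, no choice of rules with the reduction property guarantees a smaller factor for every symmetric norm.
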